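# Robust Complexity-Theoretic Inductive Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Hirahara and Nanashima showed that sequences produced by short, fast randomized programs can be extrapolated efficiently if time-bounded Kolmogorov complexity can be efficiently approximated. Their theorem needs every observed symbol to come from the program.

Under the same assumption, we give a polynomial-time algorithm that tolerates a constant fraction of adversarial symbols. Suppose that an $s$-bit program generates the data, and that a computationally unbounded, adaptive adversary inserts or overwrites an $\eta$ fraction of the $m$ observations. The total Kullback–Leibler error of our algorithm on the other rounds is $O(s+m\eta\log(1/\eta))$. This bound is independent of the length of the symbols, and both of its terms are necessary even for unbounded learners. For uncorrupted data we obtain total error $s+2$, which is Solomonoff's bound up to an additive constant. As an application, if NP is easy on average, then efficiently samplable distributions are agnostically learnable in Hellinger distance, up to a logarithmic factor.

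The proof has two parts. We first show that every samplable distribution is dominated, up to a factor arbitrarily close to one, by a distribution with efficiently computable conditional probabilities. We then apply this result to a random encoding of the observations, designed to limit the influence of any one symbol.

## 1 Introduction

Solomonoff [Sol64] modeled induction as a prediction problem: having seen $x_1,\dots,x_{i-1}$, a learner should reproduce the distribution of $x_i$. His predictor is a mixture of all programs. If an $s$-bit randomized program generates the sequence, then the expected Kullback–Leibler (KL) errors of this predictor, summed over all rounds, are at most about $s$ [Sol78]. The predictor is not computable.

Hirahara and Nanashima [HN25] proved a time-bounded version, assuming that time-bounded Kolmogorov complexity can be efficiently approximated. For every $s$-bit program running in time $t$, their learner has statistical error at most $\epsilon$ on a $1-\delta$ fraction of $m=O(s\epsilon^{-2}\delta^{-1})$ rounds. Its running time is polynomial in $t^{1/\delta}$. The revised version of their paper [HN26] removes the exponential dependence on $1/\delta$; see also the survey [GNO26, Section 5.2].

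These guarantees require a short program to account for the entire sequence. A faulty observation of $n$ bits can be accommodated by writing it into the program, but this increases $s$ by about $n$. In this way one can tolerate only an $O(1/n)$ fraction of faulty observations. An unbounded learner does much better by averaging over the possible locations of the faults. For an efficient learner this is problematic: there are exponentially many sets of locations, and the faulty symbols are worst-case strings, on which average-case algorithms may fail.

This leaves two questions. Can efficient inductive inference survive a constant fraction of arbitrary observations? And does efficiency force any loss in the statistical rate, with or without such observations?

## 2 Our Results

We use the assumption of [HN25], $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, which is defined in Section 4. It follows from $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$.

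An *$(s,t)$-source* is a randomized program $\Pi$ of length at most $s$ that prints $X_1,\dots,X_m\in\{0,1\}^n$ within $t$ steps. The learner observes $u_1,\dots,u_m$. In round $i$, an adversary chooses one of three actions:

- **Honest:** $u_i$ is the next unread symbol of the source.
- **Insert:** the adversary chooses $u_i$, and the source does not advance.
- **Overwrite:** the adversary chooses $u_i$, and the next symbol of the source is discarded.

Rounds of the last two kinds are *corrupted*. The adversary is computationally unbounded and knows $\Pi$, the learning algorithm, and $u_{<i}=(u_1,\dots,u_{i-1})$. It does not see unread or discarded symbols. The learner is never told which rounds were corrupted.

In an honest round, the target $\mu_i$ is the distribution of the next unread symbol, conditioned on the source symbols delivered so far at their true positions. This is the ideal prediction of someone who knows both $\Pi$ and the adversary's actions.

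**Theorem 2.1.** *If $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, then there are a constant $C$ and a randomized polynomial-time algorithm $L$ with the following property. Let $n,m,s,t\ge1$ and $\eta^{-1}\ge2$ be integers, given to $L$ in unary. For every $(s,t)$-source and every adversary that corrupts at most $\eta m$ rounds in expectation,*

$$
\mathbb E\sum_{i\text{ honest}}\mathrm{KL}\big(\mu_i\,\|\,L(u_{<i})\big)\le C\Big(s+m\eta\log\frac1\eta\Big).
$$

*In particular, for all $\epsilon,\delta\in(0,1]$, if $m\ge Cs\epsilon^{-2}\delta^{-1}$ and $\eta\log(1/\eta)\le\epsilon^2\delta/C$, then*

$$
\Pr_{i\sim[m],\,u}\big[\,i\text{ is honest and }\Delta_{\rm tv}(L(u_{<i}),\mu_i)\le\epsilon\,\big]\ge1-\delta .
$$

Here $L(u_{<i})$ denotes the output distribution of $L$. With no corruptions, the second conclusion is that of [HN25, Theorem 2.1]. We retain its number of rounds, in fully polynomial time, at a corruption rate that depends only on $\epsilon$ and $\delta$. Appendix A shows that neither term of the KL bound can be improved by more than a constant factor, even by an unbounded learner.

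The closest earlier results are [HN25; HN26]. Polynomial running time for uncorrupted sources is due to [HN26]. To our knowledge, the tolerance of corruptions and the exact bound in Corollary 2.3 below are new. Earlier work [IL90; HN23] obtains inference for most sources, rather than all sources, from the nonexistence of one-way functions. Measuring error only on uncorrupted rounds follows work on online optimization with outliers [ESKK21]. Adversarial insertions have also been studied in sequential classification [GHMS23].

### 2.1 Solomonoff's Bound in Polynomial Time

Our first step is of independent interest. A *sampler* is a fixed polynomial-time algorithm $G$ that takes a constant number of integer parameters in unary, together with random bits. It outputs a string whose length $N$ is determined by the parameters. A *forecaster* is a deterministic algorithm that assigns to each prefix $z$ dyadic probabilities $P(0\mid z),P(1\mid z)>0$ with sum one. Their products define a distribution $P$ on $\{0,1\}^N$.

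**Theorem 2.2 (Efficient domination).** *Suppose that $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, and let $G$ be a sampler with output distribution $\mu$. There is a polynomial-time algorithm that takes the parameters of $G$ and $\beta^{-1}$ in unary, together with a string $\rho$ of polynomial length, and implements a forecaster $P_\rho$ such that*

$$
\Pr_\rho\big[\,P_\rho(x)\ge(1-\beta)\mu(x)\text{ for all }x\in\{0,1\}^N\,\big]\ge1-\beta .
$$

The inequality holds for every $x$, however unlikely. In contrast, if one-way functions exist, then some samplable distribution is not dominated by any polynomial-time computable distribution [BCGL92]. Applying Theorem 2.2 to a random program gives the following.

**Corollary 2.3.** *Under the same assumption, there is a randomized algorithm $L$, running in time $\mathsf{poly}(n,m,s,t)$, such that every uncorrupted $(s,t)$-source satisfies*

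$$
\mathbb E\sum_{i=1}^m\mathrm{KL}\big(\mu_i\,\|\,L(X_{<i})\big)\le s+2 .
$$

### 2.2 Agnostic Distribution Learning in Heuristica

If NP is easy on average, then Boolean labels can be learned agnostically over samplable example distributions [HN21; GKLO22], and samplable distributions can themselves be learned [HN25]. We obtain a learner for data whose distribution need not be samplable, or even computable. Write $d_{\rm H}^2(\nu,\mu)=\sum_x(\sqrt{\nu(x)}-\sqrt{\mu(x)})^2$.

**Corollary 2.4.** *If $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$, then there is an algorithm with the following guarantee. Let $\nu$ be any distribution on $\{0,1\}^n$ with $d_{\rm H}^2(\nu,\mu)\le\eta\le1/8$, where $\mu$ is the output distribution of some $s$-bit program that halts within $t$ steps. Given the parameters and $m$ independent samples from $\nu$, the algorithm runs in time $\mathsf{poly}(n,m,s,t,1/\eta)$ and outputs a circuit sampling a distribution $\hat\nu$ with*

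$$
\mathbb E\,d_{\rm H}^2(\nu,\hat\nu)=O\Big(\frac sm+\eta\log\frac1\eta\Big).
$$

## 3 Technical Overviews

### 3.1 Removing the Loss in the Chain Rule

The chain rule of [HN25], proved concurrently by Kabanets and Kolokolova [KK25], splits a string into blocks and loses $O(\log t)$ bits for each block. Its proof in [HN25] extends the two-block arguments of [Hir22; GK22]. From each block it extracts as many random parities as it can before a test for compressibility notices them. One more parity would be noticed, so the Goldreich–Levin algorithm can guess the block.

We use this extraction procedure, but we do not fix the blocks in advance. A dynamic program gives each prefix $z$ a score $F(z)$. It maximizes the number of extracted bits over the position of the last cut, with a logarithmic penalty for each cut. Because every cut is considered, the ratio $2^{-F(zv)}/2^{-F(z)}$ is at most a polynomial times the probability of guessing $v$ from $z$. We can therefore estimate the total weight of all extensions of any prefix. Ratios of these totals give next-bit probabilities, and their product telescopes, so no loss accumulates over blocks.

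### 3.2 Why Domination Is Not Enough

A bound on the logarithmic loss for every sequence does not imply robustness. Take any forecaster $P$, and a first symbol $z$ with $P(z)\le2^{-n}$. Let $P'$ print $z$ and then independent symbols, each equal to $0^n$ or $1^n$ with probability $1/2$. The mixture $(P+P')/2$ loses at most one bit more than $P$ on every sequence.

Now insert $z$ in front of the all-zero source. For the next $n$ rounds, $P'$ has posterior weight at least $1/2$, and the mixture errs with probability at least $1/4$. One corruption has spoiled $n$ predictions.

### 3.3 Our Inference Algorithm

In this example the forecaster gains $n$ bits on the corrupted symbol, and can then afford to lose them on honest ones. We prevent such gains by showing it only an encoding of each observation.

The encoding of $x$ is a list of random linear equations, of which the first $\sigma$ are made to hold at $x$. The number $\sigma$ is hidden. If the learner's current prediction is $q$, then

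$$
\sigma\approx\log\frac1{q(x)}+O\Big(\log\frac1\eta\Big)+\text{noise}.
$$

Lemma 6.4 derives $q$ from the forecaster's prediction of the next encoding, in such a way that the following two properties hold.

- For every $x$, the forecaster's expected gain over the uniform distribution on the encoding of $x$ is $O(\log(1/\eta))$ bits.
- Any excess loss of $q$ on an honest symbol forces a corresponding excess loss of the forecaster on its encoding.

We obtain the forecaster from Theorem 2.2, applied to a sampler that guesses the corrupted rounds and fills them with uniform equations. There is a circularity here. The true encodings depend on $q$, which the sampler has no time to compute. The noise in $\sigma$ resolves it. It lets the sampler use a different, faster predictor in place of $q$, at a cost of half the learner's KL error plus half that predictor's error. The learner's error then appears on both sides of one inequality, which we solve.

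**Organization of This Paper.** Section 4 fixes conventions. Section 5 proves Theorem 2.2 and Corollary 2.3. Section 6 proves Theorem 2.1, and Section 7 proves Corollary 2.4.

## 4 Preliminaries

Logarithms are base 2. We write $z_{[j]}$ for the first $j$ bits of $z$, and $\langle\rangle$ for the empty string. For a distribution $\nu$ and a nonnegative function $q$ with $\sum_xq(x)\le1$, let $\mathrm{KL}(\nu\|q)=\mathbb E_{x\sim\nu}\log(\nu(x)/q(x))$. We use its nonnegativity, convexity, chain rule and data processing inequality. For distributions we also use $2\Delta_{\rm tv}^2\le\mathrm{KL}$ and $d_{\rm H}^2\le\mathrm{KL}$.

**Kolmogorov Complexity.** Programs run on a fixed efficient universal machine. Let $\mathrm K^\tau(w)$ be the length of a shortest program printing $w$ within $\tau$ steps, and let $\mathrm K(w)$ be the same quantity without a time bound. The assumption $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$ says that, for some constant $c$, a bounded-error polynomial-time algorithm on input $(w,1^k,1^\tau)$

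- accepts if $\mathrm K^\tau(w)\le k$, and
- rejects if $\mathrm K(w)>k+c\log(\tau|w|)$.

It is implied by $\mathsf{DistNP}\subseteq\mathsf{AvgBPP}$ ([Hir20; GKLO22]; see [HN25, Theorem 4.5]).

**Fixing Estimates.** Suppose that quantities indexed by strings of polynomial length can each be estimated in randomized polynomial time. By repetition and a union bound, a single random string of polynomial length makes all the estimates accurate, except with exponentially small probability. We call this *fixing the estimates*. Afterwards they are deterministic functions of their indices. All algorithms are clocked and return a default value if a step is undefined. The default of a forecaster is $1/2$.

Real numbers are computed to polynomially many bits. Every nonzero probability used in a coin toss below is at least $2^{-\mathsf{poly}}$, so the toss can be implemented with exponentially small relative error.

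**Planted Equations.** Let $\Omega_{n,J}=(\{0,1\}^n\times\{0,1\})^J$. We regard an element as a list of $J$ equations $a_j\cdot x=b_j$ over $\mathbb F_2$. Let $\mathcal U$ be uniform on $\Omega_{n,J}$. For $0\le\sigma\le J$, let $\mathcal W_{x,\sigma}$ be $\mathcal U$ conditioned on $x$ satisfying the first $\sigma$ equations. This event has probability exactly $2^{-\sigma}$.

**Lemma 4.1** (Goldreich–Levin [GL89]). *There is a randomized $\mathsf{poly}(n/\alpha)$-time algorithm that, given oracle access to $h:\{0,1\}^n\to\{0,1\}$, outputs one string. Every $x$ with $\Pr_a[h(a)=a\cdot x]\ge1/2+\alpha$ is output with probability at least $1/\mathsf{poly}(n/\alpha)$.*

This form follows from the usual one by returning a random element of the list.

## 5 Efficient Domination of Samplable Distributions

### 5.1 Sampling from a Distinguisher

**Definition 5.1.** Let $J\ge n$, and let $T$ be a randomized test on $\Omega_{n,J}$. A string $x$ is *$\alpha$-visible at level $\sigma$* if $\sigma\ge n$ or

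$$
\Pr[T(\mathcal W_{x,\sigma})=1]\ge\Pr[T(\mathcal U)=1]+\alpha .
$$

For $\Lambda\ge1$, a function $v:\{0,1\}^n\to\mathbb R_{\ge0}$ is *$(\alpha,\Lambda)$-exposed by $T$* if every $x$ is $\alpha$-visible at some level $\sigma$ with $v(x)\le\Lambda2^{-\sigma}$.

The next lemma combines the usual reconstruction argument with rejection sampling.

**Lemma 5.2.** *Suppose that $v$ is $(\alpha,\Lambda)$-exposed by $T$. There is an explicit number $\Gamma=\Lambda\cdot\mathsf{poly}(n/\alpha)$ with the following property. For $\zeta\in(0,1/2]$, an algorithm with access to $T$ and $v$ runs in time $\mathsf{poly}(J,\Lambda,1/\alpha,1/\zeta)$ and outputs each $x$ with probability $(1\pm\zeta)v(x)/\Gamma$. Otherwise it outputs $\bot$.*

*Consequently $\sum_xv(x)\le2\Gamma$, and this sum can be estimated to any inverse-polynomial additive error in polynomial time.*

*Proof.* For $0\le j<n$, define *trial $j$* as follows. Draw $y\sim\mathcal U$ and one string of coins for $T$. Let $b$ be the right-hand side of equation $j+1$. To compute $h(a)$, replace the coefficient vector of that equation by $a$ and run $T$. Set $h(a)=b$ if $T$ accepts, and $h(a)=1-b$ otherwise. Run Lemma 4.1 on $h$ with advantage $\alpha/(2n)$. Return its output if this satisfies the first $j$ equations of $y$, and return $\bot$ otherwise. *Trial $n$* returns a uniformly random string.

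For $j<n$, let $r_j(x)$ be the probability that the Goldreich–Levin algorithm outputs $x$ when $y$ is drawn from $\mathcal W_{x,j}$ instead. Put $r_n(x)=1$. Trial $j$ returns $x$ with probability exactly $2^{-j}r_j(x)$. Given $x$, we can estimate $r_j(x)$ by simulation.

We claim that, for some explicit $p=1/\mathsf{poly}(n/\alpha)$, every $x$ that is $\alpha$-visible at level $\sigma$ has $r_j(x)\ge p$ for some $j\le\sigma$. If $\sigma\ge n$, take $j=n$. Otherwise, write $A_j=\Pr[T(\mathcal W_{x,j})=1]$. Some $j<\sigma$ has $A_{j+1}-A_j\ge\alpha/n$. For $y\sim\mathcal W_{x,j}$ and uniform $a$,

$$
\Pr[h(a)=a\cdot x]=\tfrac12A_{j+1}+\tfrac12\big(1-(2A_j-A_{j+1})\big)\ge\tfrac12+\tfrac\alpha n .
$$

Hence $h$ has advantage at least $\alpha/(2n)$ with probability at least $\alpha/(2n)$ over $y$ and the coins. Lemma 4.1 gives the claim.

The algorithm runs trial $j$ for a uniform $j\in\{0,\dots,n\}$. If it obtains a string $x$, it uses fresh randomness to compute estimates $\tilde r_0,\dots,\tilde r_{n-1}$ of $r_0(x),\dots,r_{n-1}(x)$. These have additive error $\zeta p/8$, with total failure probability at most $\zeta p/8$. It sets $\tilde r_n=1$ and lets $j^*$ be the least index with $\tilde r_{j^*}\ge p/2$. If $j=j^*$, it outputs $x$ with probability

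$$
\min\Big\{1,\ \frac{p\,2^jv(x)}{2\Lambda\tilde r_j}\Big\}.
$$

In all other cases it outputs $\bot$.

Set $\Gamma=2\Lambda(n+1)/p$ and fix $x$. The estimates for $x$ are independent of the trial, so we may condition on them. If they are accurate, then $j^*\le\sigma$ for the level $\sigma$ in Definition 5.1. The second term in the minimum is then at most one, and $x$ is output with probability

$$
\frac{r_{j^*}(x)}{\tilde r_{j^*}}\cdot\frac{v(x)}\Gamma=(1\pm\zeta/4)\frac{v(x)}\Gamma .
$$

For arbitrary estimates the probability is at most $(2/p)v(x)/\Gamma$. Averaging gives $(1\pm\zeta/2)v(x)/\Gamma$, which leaves room for rounding.

Taking $\zeta=1/2$ shows that $\sum_xv(x)\le2\Gamma$. For any $\zeta$, the number $\Gamma\cdot\Pr[\text{output}\ne\bot]$ is therefore within $2\zeta\Gamma$ of the sum, and it can be estimated by sampling. $\square$

### 5.2 Proof of Theorem 2.2

Suppose that $G$ uses $R$ random bits, and put $N'=N+R$. Call $z$ *complete* if $z=G(r)\circ r$ for some $r\in\{0,1\}^R$. For $|z|\le N'$, let $g(z)=2^{-R}$ if $z$ is complete, and $g(z)=0$ otherwise. Then $\sum_zg(z)=1$, and the sum of $g$ over the extensions of $x\in\{0,1\}^N$ is $\mu(x)$.

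**The Test.** A *table* consists of one element of $\Omega_{l-j,\,l-j}$ for each pair $0\le j<l\le N'$. It is a string of some polynomial length $S$.

A *plan* $\pi$ for $z$ is a set of triples $(j,l,\kappa)$ with distinct pairs $(j,l)$, where $0\le j<l\le|z|$ and $0\le\kappa\le l-j$. It defines a random table with independent entries. For $(j,l,\kappa)\in\pi$, entry $(j,l)$ is drawn from $\mathcal W_{z_{j+1}\cdots z_l,\,\kappa}$. All other entries are uniform.

**Claim 5.3.** *There are a polynomial-time test $D$ and an integer $\lambda\ge0$, with $2^\lambda$ polynomially bounded, such that the probability $\Phi(z,\pi)$ that $D$ accepts this table satisfies:*

1. *$\Phi(z,\emptyset)\le1/4$.*
2. *If $z$ is complete and $\sum_{(j,l,\kappa)\in\pi}(\kappa-\lambda)\ge R+\lambda$, then $\Phi(z,\pi)\ge3/4$.*

*Proof.* For complete $z$, the table is determined by the parameters of $G$, the string $r$, the plan, and the table's bits other than the planted right-hand sides. Thus, for a polynomial $\tau$ and an integer $\lambda_0=O(\log\tau)$, every table $w$ in the support satisfies

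$$
\mathrm K^\tau(w)\le S-\sum_{(j,l,\kappa)\in\pi}\kappa+R+(|\pi|+1)\lambda_0 .
$$

Let $\lambda=\lambda_0+\lceil c\log(\tau S)\rceil+4$ and $k=S-(\lambda-\lambda_0)$. The test $D$ runs the assumed algorithm on $(w,1^k,1^\tau)$ with error at most $1/8$, and rejects if $k<0$. The hypothesis of item 2 gives $\mathrm K^\tau(w)\le k$. A uniform table has $\mathrm K(w)>S-4\ge k+c\log(\tau S)$ with probability at least $7/8$, which gives item 1. $\diamond$

**The Scores.** Let $\alpha=1/(16N')$, and fix estimates $\tilde\Phi$ of $\Phi$ with additive error $\alpha$. We define a score $F(z)$ and a plan $\pi(z)$ recursively, starting from $F(\langle\rangle)=0$ and $\pi(\langle\rangle)=\emptyset$.

For $|z|=l\ge1$ and $j<l$, let $\kappa_j(z)$ be the largest $\kappa\in\{0,\dots,l-j\}$ such that

$$
\tilde\Phi\big(z,\ \pi(z_{[j]})\cup\{(j,l,\kappa)\}\big)\le\tfrac14+(4l-1)\alpha . \tag{1}
$$

Define

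$$
F(z)=\max_{0\le j<l}\big\{F(z_{[j]})+\kappa_j(z)-\lambda\big\}. \tag{2}
$$

For the least maximizing $j$, put $\pi(z)=\pi(z_{[j]})\cup\{(j,l,\kappa_j(z))\}$. By induction,

$$
\Phi(z,\pi(z))\le\tfrac14+4|z|\alpha\le\tfrac12 . \tag{3}
$$

Indeed, $\kappa=0$ leaves the distribution of the table unchanged. So (3) for $z_{[j]}$ shows that $\kappa=0$ satisfies (1), and $\kappa_j(z)$ is defined. Then (1) gives (3) for $z$.

Both $F(z)$ and $\pi(z)$ can be computed in polynomial time by processing the prefixes of $z$ in order. Let $V(z)=2^{-F(z)}$. Since $F(z)=\sum_{(j,l,\kappa)\in\pi(z)}(\kappa-\lambda)$, Claim 5.3 and (3) give $F(z)<R+\lambda$ for complete $z$. Hence

$$
g(z)\le2^\lambda V(z)\quad\text{for all }z. \tag{4}
$$

**Claim 5.4.** *For every $z$ and $1\le d\le N'-|z|$, the function $v\mapsto V(zv)/V(z)$ on $\{0,1\}^d$ is $(\alpha,2^{\lambda+1})$-exposed by a test that is efficient given $z$ and $d$.*

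*Proof.* Put $j=|z|$ and $l=j+d$. On input $y\in\Omega_{d,d}$, the test draws a table according to $(z,\pi(z))$, replaces entry $(j,l)$ by $y$, and runs $D$. The plan $\pi(z)$ does not use this entry.

Fix $v$, and let $\kappa=\kappa_j(zv)$. By (2), $V(zv)/V(z)\le2^{\lambda-\kappa}$. If $\kappa=d$, then $v$ is visible at level $d$ by definition. Otherwise $\kappa+1$ violates (1), so the test accepts $\mathcal W_{v,\kappa+1}$ with probability greater than $1/4+(4l-2)\alpha$. By (3), it accepts $\mathcal U$ with probability at most $1/4+(4l-4)\alpha$. Thus $v$ is $\alpha$-visible at level $\kappa+1$. $\diamond$

**The Forecaster.** Lemma 5.2 and Claim 5.4 at $z=\langle\rangle$ give $\sum_{|z|\le N'}V(z)\le A$ for an explicit polynomial $A\ge1$. Define

$$
a(z)=g(z)+\frac{\beta}{4A}V(z),\qquad M(z)=\sum_{v:\,|zv|\le N'}a(zv),
$$

where the sum includes the empty $v$. Then

$$
M(\langle\rangle)\le1+\beta/4,\qquad M(z)\ge M(z0)+M(z1)\ \ (|z|<N),\qquad M(x)\ge\mu(x)\ \ (|x|=N).
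$$

By (4) and Claim 5.4, for each length $d\ge1$ the function $v\mapsto a(zv)/V(z)$ is $(\alpha,2^{2\lambda+2})$-exposed. It is also efficiently computable, since completeness can be checked by running $G$. Lemma 5.2 therefore lets us estimate $M(z)/V(z)$ to any inverse-polynomial additive error. Since $M(z)/V(z)\ge\beta/(4A)$, this gives a *relative* approximation of $M(z)$, for every $z$.

Choose a power of two $\zeta\in[\beta/(16N),\beta/(8N)]$, and fix estimates $\tilde M(z)=(1\pm\zeta)M(z)$. Let $\rho$ consist of the strings fixing $\tilde\Phi$ and $\tilde M$. All the estimates are accurate with probability at least $1-\beta$. Let $P_\rho(1\mid z)$ be

$$
(1-\zeta)\frac{\tilde M(z1)}{\tilde M(z0)+\tilde M(z1)}+\frac\zeta2
$$

rounded to the nearest multiple of $\zeta/4$, and let $P_\rho(0\mid z)=1-P_\rho(1\mid z)$. Both are positive. When the estimates are accurate, $P_\rho(b\mid z)\ge(1-3\zeta)M(zb)/M(z)$ for both bits $b$. Multiplying along $x$ gives

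$$
P_\rho(x)\ge(1-3\zeta N)\frac{M(x)}{M(\langle\rangle)}\ge\frac{1-3\beta/8}{1+\beta/4}\,\mu(x)\ge(1-\beta)\mu(x).\qquad\square
$$

*Proof of Corollary 2.3.* Let $G$ choose each program of length at most $s$ with probability at least $2^{-s-1}$. It runs the program for $t$ steps and pads or truncates the output to $mn$ bits. Apply Theorem 2.2 with $\beta=1/(4m+4)$. The learner draws $\rho$ and samples the next $n$ bits from $P_\rho(\cdot\mid X_{<i})$.

Call $\rho$ good if domination holds. For good $\rho$, the chain rule bounds the total expected KL error of $P_\rho$ by $s+1+\log\frac1{1-\beta}$. The distribution $L(X_{<i})$ is pointwise at least $1-\beta$ times the average of $P_\rho(\cdot\mid X_{<i})$ over good $\rho$. By convexity, the total error of $L$ is at most $s+1+(m+1)\log\frac1{1-\beta}\le s+2$. $\square$

## 6 Robust Inductive Inference

We prove a more general statement, in which the honest symbols may also deviate from the source.

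A *stream* is any random sequence $(c_1,u_1,\dots,c_m,u_m)$, where $c_i\in\{\text{honest},\text{insert},\text{overwrite}\}$ and $u_i\in\{0,1\}^n$. Let $\nu_i$ be the law of $u_i$ given $(c_{\le i},u_{<i})$. Let $\iota(i)$ be the number of $j\le i$ with $c_j\ne\text{insert}$. Given a source and an honest round $i$, let $\mu_i$ be the law of $X_{\iota(i)}$ conditioned on $X_{\iota(j)}=u_j$ for all honest $j<i$. Define

$$
\Xi=\mathbb E\sum_{i\text{ honest}}\mathrm{KL}(\nu_i\|\mu_i),
$$

with $\Xi=\infty$ if the stream can produce honest symbols that are impossible for the source.

**Theorem 6.1.** *If $\mathrm{GapK^t\text{-}vs\text{-}K}\in\mathsf{pr\text{-}BPP}$, then there is a randomized polynomial-time algorithm $L$, with parameters as in Theorem 2.1, such that the following holds. For every $(s,t)$-source and every stream with at most $\eta m$ corrupted rounds in expectation,*

$$
\mathbb E\sum_{i\text{ honest}}\mathrm{KL}\big(\nu_i\,\|\,L(u_{<i})\big)=O\Big(s+\Xi+m\eta\log\frac1\eta\Big).
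$$

We round $\eta$ up to a power of two. This keeps $\eta\le1/2$ and at most doubles $\eta\log(1/\eta)$.

### 6.1 Technical Lemmas

Let $C_0$ be a sufficiently large integer constant, and set

$$
B=128,\qquad\omega=C_0\log(1/\eta),\qquad\ell_{\max}=n+\log(1/\eta),\qquad J=\ell_{\max}+\omega .
$$

For real $\ell\ge0$, let $\mathcal N_\ell$ be the distribution on $\{0,\dots,J\}$ with

$$
\mathcal N_\ell(\sigma)\propto2^{-|\sigma-\ell-\omega|/B}.
$$

This is an instance of the exponential mechanism [MT07], and we use it for the same stability property.

The *encoding* $\mathcal C_{x,\ell}$ draws $\sigma\sim\mathcal N_\ell$ and outputs $y\sim\mathcal W_{x,\sigma}$ in $\Omega_{n,J}$. Its density with respect to $\mathcal U$ is

$$
w_{x,\ell}(y)=\sum_\sigma\mathcal N_\ell(\sigma)\,2^\sigma\,\mathbb 1\{x\text{ satisfies the first }\sigma\text{ equations of }y\}. \tag{5}
$$

**Lemma 6.2.** *Let $0\le\ell\le\ell_{\max}$, and draw $(\sigma,y)$ as above. Then:*

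1. *$\Pr[|\sigma-\ell-\omega|\ge a]=O(2^{-a/B})$ for all $a\ge0$.*
2. *$\ell+2\le\mathbb E\log w_{x,\ell}(y)\le\ell+\omega+O(1)$.*
3. *$\mathbb E\log\big(1+2^\ell/w_{x,\ell}(y)\big)\le\eta$.*

*Proof.* The implicit constants in this proof do not depend on $C_0$. Since $\ell+\omega\in[0,J]$, the normalizing sum of $\mathcal N_\ell$ lies between $1/2$ and $2/(1-2^{-1/B})\le4B$. Summing a geometric series gives item 1.

Put $d=|\sigma-\ell-\omega|$. By item 1, both $\mathbb E\,d$ and $\mathbb E\,2^{d/(2B)}$ are $O(1)$. Keeping only the term of (5) for the drawn $\sigma$ gives

$$
w_{x,\ell}(y)\ge2^{\ell+\omega-2d}/(4B).
$$

This proves the lower bound in item 2 for large $C_0$. The upper bound follows from convexity, since $\mathrm{KL}(\mathcal C_{x,\ell}\|\mathcal U)\le\mathbb E\,\mathrm{KL}(\mathcal W_{x,\sigma}\|\mathcal U)=\mathbb E\,\sigma$.

For item 3, use $\ln(1+u)\le u^\theta/\theta$ with $\theta=1/(4B)$. The expectation is at most

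$$
O(2^{-\omega/(4B)})\cdot\mathbb E\,2^{d/(2B)}=O(\eta^{C_0/(4B)}).
$$

Since $\eta\le1/2$, this is at most $\eta$ for large $C_0$. $\square$

The next lemma bounds the cost of encoding with the wrong predictor. It uses the familiar fact that KL divergence controls truncated moments of the log-likelihood ratio.

**Lemma 6.3 (Changing the Predictor).** *Let $\nu$ be a distribution on $\{0,1\}^n$. Let $p,q$ be positive functions, each with sum at most one. Then*

$$
\mathbb E_{x\sim\nu}\,\mathrm{KL}\big(\mathcal C_{x,\log(1/q(x))}\,\big\|\,\mathcal C_{x,\log(1/p(x))}\big)\le\tfrac12\mathrm{KL}(\nu\|q)+\tfrac12\mathrm{KL}(\nu\|p).
$$

*Proof.* Let $\varphi(a)=\min\{|a|,a^2\}$. For any $\ell,\ell'\ge0$, put $d=2|\ell-\ell'|/B$. Comparing the weights and the normalizing sums shows that $|\log(\mathcal N_\ell/\mathcal N_{\ell'})|\le d$ everywhere. Hence $\mathrm{KL}(\mathcal N_\ell\|\mathcal N_{\ell'})\le d$. Adding the reverse divergence also gives

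$$
\mathrm{KL}(\mathcal N_\ell\|\mathcal N_{\ell'})\le\sum_\sigma(\mathcal N_\ell-\mathcal N_{\ell'})\log\frac{\mathcal N_\ell}{\mathcal N_{\ell'}}\le\sum_\sigma(\mathcal N_\ell+\mathcal N_{\ell'})d^2=2d^2 .
$$

By data processing,

$$
\mathrm{KL}(\mathcal C_{x,\ell}\|\mathcal C_{x,\ell'})\le2\varphi(d)\le\varphi(\ell-\ell')/32 . \tag{6}
$$

Next, $z+e^{-z}-1\ge\varphi(z)/e$ for every real $z$. For $z\le0$, the left side is at least $z^2/2$. On $(0,1]$, its ratio to $z^2$ decreases to $1/e$. On $[1,\infty)$, its ratio to $z$ increases from $1/e$.

Take $z=\ln(\nu(x)/q(x))$ with $x\sim\nu$. Since $\mathbb E\,e^{-z}\le1$, we get $\mathbb E\,\varphi(z)\le e\,\mathbb E\,z$. Converting to bits,

$$
\mathbb E\,\varphi\Big(\log\frac{\nu(x)}{q(x)}\Big)\le\frac e{\ln2}\mathrm{KL}(\nu\|q)\le4\,\mathrm{KL}(\nu\|q).
$$

The same holds for $p$. Combine these two bounds with (6) and $\varphi(a-b)\le4\varphi(a)+4\varphi(b)$. $\square$

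We now turn an arbitrary prediction of the encoding into a prediction of the symbol.

**Lemma 6.4 (Decoding a Prediction).** *Let $Q$ be a distribution on $\Omega_{n,J}$ whose density $f=Q/\mathcal U$ can be evaluated and satisfies $|\log f|\le H$, where $H\ge2$. After fixing estimates, one can evaluate in time $\mathsf{poly}(n,H,1/\eta)$ a function $\ell:\{0,1\}^n\to[0,\ell_{\max}]$ such that $q(x)=2^{-\ell(x)}$ satisfies:*

1. *$\mathrm{KL}(\mathcal C_{x,\ell(x)}\|Q)\ge\ell(x)-7\eta$ for every $x$.*
2. *$\sum_xq(x)\le1$.*
3. *A $\mathsf{poly}(n,H,1/\eta)$-time algorithm outputs each $x$ with probability at least $(1-\eta)q(x)$.*

*Proof.* For $\ell$ in the grid $\{0,\eta,2\eta,\dots,\ell_{\max}\}$, let

$$
D_x(\ell)=\mathrm{KL}(\mathcal C_{x,\ell}\|Q)=\mathbb E_{y\sim\mathcal C_{x,\ell}}[\log w_{x,\ell}(y)-\log f(y)].
$$

The integrand is efficiently computable. It has absolute value $O(J+H)$, because $\mathcal N_\ell(0)\le w_{x,\ell}\le2^J$. We may therefore fix estimates $\tilde D_x(\ell)$ with additive error $\eta$.

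Let $\ell(x)$ be the largest grid point $\ell$ with $\tilde D_x(\ell)\ge\ell-6\eta$. The point $0$ always qualifies, and item 1 follows.

Let $\mathcal X=\{x:\ell(x)<\ell_{\max}\}$. For $x\in\mathcal X$, write $\ell^+(x)=\ell(x)+\eta$ and $w_x=w_{x,\ell^+(x)}$. By maximality,

$$
D_x(\ell^+(x))<\ell(x)-4\eta . \tag{7}
$$

*Item 2.* The strings outside $\mathcal X$ have total weight at most $2^{n-\ell_{\max}}=\eta$. Since $2^{-2\eta}\le1-\eta$, it suffices to show that $Z=\sum_{x\in\mathcal X}q(x)$ is less than $2^{-2\eta}$. Suppose otherwise.

Draw $x\in\mathcal X$ with probability $q(x)/Z$, and then draw $y\sim\mathcal C_{x,\ell^+(x)}$. The marginal density of $y$ is $\bar w=\sum_{x'\in\mathcal X}q(x')w_{x'}/Z$. Nonnegativity of KL divergence gives $\mathbb E\log\bar w(y)\ge\mathbb E\log f(y)$. Together with (7), this yields

$$
\mathbb E\log\frac{\bar w(y)}{q(x)w_x(y)}>4\eta . \tag{8}
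$$

The density $w_x(y)$ depends only on the residual vector $(a_j\cdot x+b_j)_{j\le J}$. Under $\mathcal U$, the residual vectors of two distinct strings are independent. Reweighting by $w_x$ does not change the law of $y$ given the residual vector of $x$. Thus, conditioned on $x$ and its residual vector, each $w_{x'}(y)$ with $x'\ne x$ has mean one. The conditional mean of $\bar w(y)$ is therefore at most $q(x)w_x(y)/Z+1$.

By Jensen's inequality and item 3 of Lemma 6.2, the left side of (8) is at most

$$
\mathbb E\log\Big(\frac1Z+\frac1{q(x)w_x(y)}\Big)\le2\eta+\mathbb E\log\Big(1+\frac{2^{\ell^+(x)}}{w_x(y)}\Big)\le3\eta .
$$

This is a contradiction.

*Item 3.* Let $T$ accept $y$ with probability $1/2+\log f(y)/(2H)$. Since $\mathbb E_{\mathcal U}\log f\le0$, it accepts $\mathcal U$ with probability at most $1/2$.

For $x\in\mathcal X$, inequality (7) and item 2 of Lemma 6.2 give $\mathbb E\log f(y)\ge2$ for $y\sim\mathcal C_{x,\ell^+(x)}$. By item 1 of that lemma, there is $a=O(\log H)$ such that the levels $\sigma>\ell^+(x)+\omega+a$ have total probability at most $1/H$. They contribute at most one to this expectation. Hence some $\sigma\le\ell^+(x)+\omega+a$ satisfies $\mathbb E_{\mathcal W_{x,\sigma}}\log f\ge1$.

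At this level $x$ is $1/(4H)$-visible, allowing for rounding in $T$, and $q(x)\le2^{1+\omega+a}2^{-\sigma}$. A string outside $\mathcal X$ is visible at level $n$ and has $q(x)\le2^{-n}$. So $q$ is $(1/(4H),\Lambda)$-exposed, with $\Lambda=2^{1+\omega+a}=\mathsf{poly}(H/\eta)$.

Run the algorithm of Lemma 5.2 with $\zeta=\eta/4$ up to $\lceil\Gamma\ln(2/\eta)\rceil$ times. Return the first output other than $\bot$, or $0^n$ if there is none. By item 2, each run succeeds with probability at most $(1+\zeta)/\Gamma$. Summing the geometric series shows that $x$ is returned with probability at least

$$
\frac{1-\zeta}{1+\zeta}\Big(1-\frac\eta2\Big)q(x)\ge(1-\eta)q(x).\qquad\square
$$

### 6.2 Proof of Robust Inductive Inference

*Proof of Theorem 6.1.* We apply Theorem 2.2 twice.

**A Predictor That Knows the Corruptions.** The *masked stream* $\bar u$ consists of $m$ records. Record $i$ is a two-bit code for $c_i$, followed by $u_i$ if round $i$ is honest and by $0^n$ otherwise.

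Let $G_1$ choose and run a random program as in the proof of Corollary 2.3. It draws the $c_i$ independently, giving probability $\eta/2$ to each kind of corruption, and outputs the resulting masked stream. Let $P_1$ be its forecaster from Theorem 2.2, with $\beta=1/2$ and random string $\rho_1$. Call $\rho_1$ *good* if domination holds.

Let $p_i$ be the distribution that $P_1$ assigns to the symbol in record $i$, given the earlier records and the code "honest". In the expectations below, $\rho_1$ is a uniformly random good string, independent of the stream and of the learner. Define

$$
\mathcal R_1=\mathbb E\Big[\log\frac1{P_1(\bar u)}-\sum_{i\text{ honest}}\log\frac1{\nu_i(u_i)}\Big].
$$

If $k$ rounds are corrupted, then

$$
2^{-s-2}(\eta/2)^k(1-\eta)^{m-k}\prod_{i\text{ honest}}\mu_i(u_i)\ \le\ P_1(\bar u)\ \le\ \prod_{i\text{ honest}}p_i(u_i).
$$

Taking logarithms and expectations gives

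$$
\mathbb E\sum_{i\text{ honest}}\mathrm{KL}(\nu_i\|p_i)\ \le\ \mathcal R_1\ \le\ s+2+\Xi+O\big(m\eta\log(1/\eta)\big). \tag{9}
$$

**A Forecaster for Encodings.** The sampler $G_2$ draws a uniform $\rho_1$ and samples $m$ records from $P_1$. If record $i$ has the code "honest" and the symbol $x$, it draws $y_i\sim\mathcal C_{x,\log(1/p_i(x))}$. Otherwise it draws $y_i\sim\mathcal U$. It outputs $(y_1,\dots,y_m)$.

This is a polynomial-time sampler. We use enough precision that each output has at least half its ideal probability. Let $P_2$ be its forecaster from Theorem 2.2, with $\beta=1/(8m)$.

**The Algorithm.** On input $u_{<i}$, the learner draws a string $\rho$. This specifies $P_2$ and fixes the estimates of Lemma 6.4 for all the distributions $P_2(\cdot\mid y_{<j})$ of a next encoding. Their log-densities are polynomially bounded, since the next-bit probabilities of $P_2$ are positive and have polynomial length. Then:

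1. For $j=1,\dots,i$, it applies Lemma 6.4 to $Q_j=P_2(\cdot\mid y_{<j})$, obtaining $\ell_j$ and $q_j=2^{-\ell_j}$. If $j<i$, it draws $y_j\sim\mathcal C_{u_j,\ell_j(u_j)}$ before continuing.
2. It outputs a sample produced by item 3 of Lemma 6.4 for $q_i$.

The running time is polynomial. With probability at least $1-1/(4m)$, the string $\rho$ is *good*, meaning that $P_2$ satisfies domination and all the estimates are accurate.

**Analysis.** Fix a good $\rho$, and generate $y_1,\dots,y_m$ along the whole stream by the rule in step 1. Given $(c_{\le i},u_{<i})$, the symbol $u_i$ is independent of $(y_{<i},\rho_1)$. It therefore still has law $\nu_i$ when these are added to the conditioning. Define

$$
\mathcal R=\mathbb E\sum_{i\text{ honest}}\mathrm{KL}(\nu_i\|q_i)=\mathbb E\sum_{i\text{ honest}}\Big[\ell_i(u_i)-\log\frac1{\nu_i(u_i)}\Big].
$$

This is finite because $\ell_i\le\ell_{\max}$.

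Let $f_i=Q_i/\mathcal U$. Write $\mathcal C_i=\mathcal C_{u_i,\ell_i(u_i)}$ and, for honest $i$, $\mathcal C_i'=\mathcal C_{u_i,\log(1/p_i(u_i))}$. Let $w_i$ and $w_i'$ be their densities. We bound $\sum_i\log f_i(y_i)$ from below and from above.

For the lower bound, count only the executions of $G_2$ that choose a good $\rho_1$ and sample the actual masked stream $\bar u$. Domination, rounding and the goodness of $\rho_1$ each cost at most a factor of two. Hence

$$
\prod_{i=1}^mf_i(y_i)\ge\frac18\,\mathbb E_{\rho_1}\Big[P_1(\bar u)\prod_{i\text{ honest}}w_i'(y_i)\Big].
$$

By Jensen's inequality,

$$
\mathbb E\sum_{i=1}^m\log f_i(y_i)\ge\mathbb E\log P_1(\bar u)+\mathbb E\sum_{i\text{ honest}}\log w_i'(y_i)-3 . \tag{10}
$$

For the upper bound, condition on the entire stream, on $\rho_1$, and on $y_{<i}$. Then $y_i\sim\mathcal C_i$, so item 1 of Lemma 6.4 gives

$$
\mathbb E_{y_i}\log f_i(y_i)=\mathbb E_{y_i}\log w_i(y_i)-\mathrm{KL}(\mathcal C_i\|Q_i)\le\mathbb E_{y_i}\log w_i(y_i)-\ell_i(u_i)+7\eta . \tag{11}
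$$

By item 2 of Lemma 6.2, the right side is at most $\omega+O(1)$, whatever the symbol $u_i$ is. Use this last bound in corrupted rounds and (11) in honest rounds. Comparison with (10) yields

$$
\mathbb E\sum_{i\text{ honest}}\ell_i(u_i)\le\mathbb E\log\frac1{P_1(\bar u)}+\mathbb E\sum_{i\text{ honest}}\mathrm{KL}(\mathcal C_i\|\mathcal C_i')+O\big(1+m\eta\log(1/\eta)\big).
$$

By Lemma 6.3 and the first inequality in (9), the middle term on the right is at most $(\mathcal R+\mathcal R_1)/2$. Subtracting $\mathbb E\sum_{i\text{ honest}}\log(1/\nu_i(u_i))$ from both sides gives

$$
\mathcal R\le\mathcal R_1+\tfrac12(\mathcal R+\mathcal R_1)+O\big(1+m\eta\log(1/\eta)\big).
$$

Solving for $\mathcal R$ and using (9), we obtain $\mathcal R=O(s+\Xi+m\eta\log(1/\eta))$ for every good $\rho$.

Finally, a call to $L(u_{<i})$ generates $y_{<i}$ with the law used in this analysis, up to rounding. By item 3 of Lemma 6.4,

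$$
\Pr[L(u_{<i})=x]\ge\Big(1-\frac1{2m}\Big)(1-\eta)\ \mathbb E_{\rho\text{ good},\,y_{<i}}[\,q_i(x)\mid u_{<i}\,].
$$

By convexity, the total error of $L$ exceeds the average of $\mathcal R$ over good $\rho$ by at most $O(1+m\eta)$. $\square$

*Proof of Theorem 2.1.* The adversary's choices depend on the source's output only through the honest symbols already delivered. Hence $\nu_i=\mu_i$ in every honest round, and $\Xi=0$. Theorem 6.1 gives the KL bound.

A random round is corrupted with probability at most $\eta$. By Pinsker's and Markov's inequalities, it is honest and has error greater than $\epsilon$ with probability $O\big((s/m+\eta\log(1/\eta))/\epsilon^2\big)$. For sufficiently large $C$, the stated conditions make the sum of these two probabilities at most $\delta$. $\square$

## 7 Agnostic Distribution Learning in Heuristica

*Proof of Corollary 2.4.* Repeating the program for $\mu$ gives an $(O(s),\mathsf{poly}(m,s,t))$-source with independent symbols, so $\mu_i=\mu$. Let $A=\{x:\nu(x)>4\mu(x)\}$ and $a=\nu(A)$. On $A$ we have $(\sqrt\nu-\sqrt\mu)^2\ge\nu/4$, and so $a\le4\eta\le1/2$.

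For the analysis, label a sample "insert" if it lies in $A$, and "honest" otherwise. In honest rounds, $\nu_i$ equals $\nu'=\nu(\cdot\mid A^c)$. Using $\ln z\le z-1$,

$$
\sum_{A^c}\nu\ln\frac\nu\mu\le\sum_{A^c}\frac{(\nu-\mu)^2}\mu+\sum_{A^c}(\nu-\mu)\le9\,d_{\rm H}^2(\nu,\mu),
$$

where points with $\mu=\nu=0$ are omitted. The last step uses $(\sqrt\nu+\sqrt\mu)^2\le9\mu$ on $A^c$, and $\sum_{A^c}(\nu-\mu)=\mu(A)-\nu(A)\le0$. Since $-(1-a)\ln(1-a)\le a$,

$$
\Xi=m(1-a)\,\mathrm{KL}(\nu'\|\mu)\le\frac{m(9\eta+a)}{\ln2}=O(m\eta).
$$

Use Theorem 6.1 with corruption rate $4\eta$, rounded up to a power of two. Choose $i\sim[m]$, and output a circuit sampling $\hat\nu=L(u_{<i})$. Round $i$ is honest with probability at least $1/2$, independently of the past. Therefore

$$
\mathbb E\,d_{\rm H}^2(\nu',\hat\nu)\le\mathbb E\,\mathrm{KL}(\nu'\|\hat\nu)=O\big(s/m+\eta\log(1/\eta)\big).
$$

Also $d_{\rm H}^2(\nu,\nu')\le2\Delta_{\rm tv}(\nu,\nu')=2a$. The triangle inequality for $d_{\rm H}$ completes the proof. $\square$

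## A Optimality of the Error Bound

**Proposition A.1.** *The following hold for every learner, regardless of its running time.*

1. *For $m\ge s$ and a sufficiently large polynomial time bound $t$, some uncorrupted $(s,t)$-source forces total expected KL error at least $s-O(1)$.*
2. *Let $w\ge4$, $n=\lceil\log w\rceil$ and $\eta=1/(w+1+n)$. There are a polynomial-time source of length $O(\log w)$ and an adversary making $\eta m$ insertions that force error $\Omega(m\eta\log(1/\eta))$ on the honest rounds, for every multiple $m$ of $1/\eta$.*

*Proof.* In a round where $\mu_i$ is a point mass, the KL error equals the learner's logarithmic loss. The expected logarithmic loss on consecutive symbols is at least their entropy given the earlier observations.

For item 1, take $n=1$ and let the program print $s-O(1)$ hardwired bits followed by zeros. If these bits are chosen uniformly, the expected loss is at least their number. Some fixed choice does at least as badly.

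For item 2, the source repeats the following period. It prints $w$ independent uniform $n$-bit symbols. It then prints the $n$ bits of their XOR, one per symbol, padded with zeros. In each period the adversary inserts one uniform symbol, at a uniformly random position $I$ among the first $w+1$ rounds.

The observations $u=(u_1,\dots,u_{w+1})$ in these rounds are uniform and independent of $I$. The XOR about to be printed is $u_I\oplus\bigoplus_ju_j$. Let $I'$ be an independent copy of $I$. Shannon entropy is at least collision entropy, so by Jensen's inequality the entropy of this XOR given $u$ is at least

$$
-\log\Pr[u_I=u_{I'}]\ge-\log\Big(\frac1{w+1}+2^{-n}\Big)\ge\log w-1 .
$$

Earlier periods are independent of the current one, and $\mu_i$ is a point mass in each of the last $n$ rounds of a period. Each of the $\eta m$ periods therefore contributes at least $\log w-1=\Omega(\log(1/\eta))$. $\square$
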